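# The Price of Positive Semidefiniteness for Hierarchically Rank Structured Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical covariance estimates are often indefinite. Armstrong, Damle and Otto proposed a repair that aims to keep both their accuracy and a compressed format. We determine how far this aim can be met in the worst case, for Frobenius error on balanced cluster trees whose leaves have size proportional to the input rank $k$. The *price of positivity* is the factor by which the error must grow when an approximation of hierarchical rank $k$ to an $n\times n$ covariance matrix is replaced by a positive semidefinite one of hierarchical rank $r$.

For hierarchically semiseparable (HSS) matrices and $r=qk$ with $q$ an integer, the price is $(n/k)^{1/(2q)}$ up to constants and powers of $q$. For strongly admissible $\mathcal H$-matrices in one dimension, it is $(n/k)^{1/2-o(1)}$ when $r\ll k\log(n/k)$ and $(n/k)^{o(1)}$ when $r\gg k\log(n/k)$. In dimensions $d=2,3$, it is bounded if and only if $r\gtrsim k^{1/d}n^{1-1/d}$, and the hard inputs are sparse. We give a recursive clipping algorithm that never increases the error. Its output rank has optimal order for HSS matrices, for hierarchically off-diagonal low-rank (HODLR) matrices, and for $\mathcal H$-matrices with $d=2,3$. Finally, we construct covariance matrices that rank $k$ approximates to 1% error, although positive semidefinite matrices need rank $\Omega(k\log(n/k))$ to get below 99% error. The lower bounds concern general covariance matrices, with no smoothness assumption.

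## 1 Introduction

Can an accurate but indefinite covariance estimate be made positive semidefinite without losing accuracy? For dense matrices it can: setting the negative eigenvalues to zero never increases the Frobenius distance to a covariance matrix [7]. A large estimate, however, is stored in a compressed format, and this operation does not respect the format.

Armstrong, Damle and Otto [1] meet this difficulty in their study of hierarchical covariance estimation. Their estimator HCov returns an $\mathcal H$-matrix and comes with a Frobenius error bound, but it tends to have negative eigenvalues. Their second estimator, RSCov, enforces positivity by modifying a recursive skeletonization factorization of the HCov estimate. It is designed to retain the accuracy of HCov and largely does so in their experiments, but no error bound is given for it. We ask what bound *any* repair could satisfy.

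A baseline is to add a multiple of the identity. This leaves the ranks unchanged and multiplies the error by at most $1+\sqrt n$. We show that the baseline is hard to improve. Take input rank $k=1$ for illustration.

- For two-dimensional $\mathcal H$-matrices, output rank $r$ forces a loss of order $\sqrt n/r$ up to a logarithm. At polylogarithmic rank, no method improves on the baseline by more than a polylogarithmic factor in the worst case.
- In one dimension, the loss remains $n^{1/2-o(1)}$ until the rank reaches order $\log n$.
- For HSS matrices, the format produced by recursive skeletonization, output ranks $1,2,3,\dots$ give losses of exact order $n^{1/2},n^{1/4},n^{1/6},\dots$.

Section 2 reviews earlier methods and fixes the formats. Section 3 gives the repair algorithms, including one that never increases the error (Theorem 3.1). Section 4 states the lower bounds and the resulting trade-offs (Theorems 4.1–4.4). The proofs are in the appendices.

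## 2 Background

For a symmetric matrix $A$, we write $A=A_+-A_-$ for its decomposition into positive and negative parts. We abbreviate "positive semidefinite" to PSD, denote the identity by $\mathrm{Id}$, and set $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$.

### 2.1 Enforcing Positivity in Compressed Formats

The closest earlier methods fall into three groups.

1. **Compression that preserves positivity.** A matrix already known to be positive definite can be compressed without losing that property. The methods include diagonal compensation [4], Schur complement compensation [11], and scaling by diagonal blocks before compression [12, 13, 14]. They start from a definite matrix, and they do not determine how much accuracy positivity must cost at a given rank. Without the positivity constraint, near-best HSS approximations can be computed in polynomial time [2].

2. **Rational filtering.** A rational function of degree $q$ multiplies the rank of an off-diagonal block row by at most $q$; see [8] for an application to spectral projectors. With Newman's approximation of $|x|$ [9], this approximates $A_+$ to spectral accuracy $\epsilon\|A\|_2$ while multiplying HSS ranks by $O(\log^2(1/\epsilon))$.

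3. **Modified factorization.** RSCov [1] eliminates redundant points and raises the small eigenvalues of diagonal blocks of the remaining Schur complement. A parameter $\alpha$ bounds the condition numbers of these blocks.

The repair stage of RSCov can amplify errors even on four points. Let $\alpha\ge8$ and $\tau^2=4/\alpha$, take the leaves $\{1,2\}$ and $\{3,4\}$, and apply it to

$$
A=\begin{bmatrix}2\tau^2&\tau&0&0\\ \tau&1&0&3/4\\0&0&2\tau^2&\tau\\0&3/4&\tau&1\end{bmatrix}.
$$

Both leaf blocks are positive definite with condition number at most $\alpha$, so they are left alone. Points 1 and 3 are eliminated, and the Schur complement has eigenvalue $-1/4$. The repair therefore changes $A$ by at least $1/4$. Yet replacing $2\tau^2$ by $4\tau^2$ gives a PSD matrix at distance $8\sqrt2/\alpha$ from $A$.

This example concerns one algorithm. The bounds in Section 4 concern all algorithms, and we know of no earlier lower bounds of that kind.

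### 2.2 Hierarchical Rank Structure

Fix $d\in\{1,2,3\}$ and $\eta>0$. Divide $[-1,1)^d$ into dyadic *boxes* at levels $0,\dots,L$, where $L\ge1$. Boxes at level $L$ are called *cells*. We identify a box with the indices of the points it contains, and write $A_{IJ}$ for the corresponding submatrix.

As in [1], two boxes $I,J$ at the same level are *admissible* if $\operatorname{dist}(I,J)\ge\eta^{-1}\operatorname{diam}(I)$. The *block tree* starts from the root box paired with itself. It splits each inadmissible pair above level $L$ into all pairs of children. Its leaves partition the matrix entries. For $d=1$ we also use *weak admissibility*, under which any two distinct boxes at the same level are admissible.

**Definition 2.1.** We consider three classes of real symmetric matrices.

- $\mathcal H(k)$ consists of those with rank at most $k$ on every admissible leaf of the block tree. These are the $\mathcal H$-matrices.
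- For $d=1$, $\mathcal W(k)$ is defined in the same way with weak admissibility. These are the HODLR matrices.
- For $d=1$, $\mathcal S(k)$ consists of those with $\operatorname{rank}A_{I,I^c}\le k$ for every box $I$. These are the HSS matrices.

The last two classes depend only on the binary tree. A recursive skeletonization factorization on that tree, with at most $k$ skeleton points per box, represents a matrix in $\mathcal S(k)$.

Each class is a closed set. Each is preserved by $A\mapsto DAD$ for diagonal $D$, and by symmetric changes to the diagonal blocks of cells.

The parent of a block tree node is inadmissible, so the two boxes of a node are within a bounded number of side lengths of each other. Hence each box is the first member of at most $\kappa=\kappa(d,\eta)$ nodes. This is the usual sparsity constant [6]. Under weak admissibility, $\kappa=2$.

## 3 Restoring Positivity

### 3.1 Problem Formulation

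The following assumption is in force throughout.

**Assumption 3.1.** Every cell contains exactly $p$ points, where $4k\le p\le32k$ and $k\ge1$ is the input rank.

Any sufficiently large uniform dyadic grid satisfies this for a suitable $L$. We write $\nu=2^{dL}$ for the number of cells, so that $\nu\asymp n/k$ and $L\asymp\log(n/k)$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\eta$.

**Definition 3.1.** Let $\mathcal F\in\{\mathcal H,\mathcal W,\mathcal S\}$ and $r\ge k$. The *price of positivity* $\Gamma_{\mathcal F}(k,r)$ is the least $\Gamma\ge1$ with the following property. For every $A\in\mathcal F(k)$ and every PSD matrix $C$, there is a PSD matrix $B\in\mathcal F(r)$ such that

$$
\|B-C\|_{\mathrm F}\le\Gamma\,\|A-C\|_{\mathrm F}. \tag{3.1}
$$

Here $C$ is the true covariance, $A$ is the estimate, and $B$ is its repair. The definition lets $B$ depend on $C$, so our lower bounds apply even to a procedure that is told the truth. In all our upper bounds, $B$ is computed from $A$ alone.

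### 3.2 Recursive Clipping

**Algorithm 3.1 (RecClip).**

1. Set $B\leftarrow A$.
2. For $\ell=L,L-1,\dots,0$ and each box $I$ at level $\ell$, set $B_{II}\leftarrow(B_{II})_+$.
3. Return $B$.

Each step projects onto a convex set containing every PSD matrix, so the standard monotonicity of successive projections [3] controls the error. The order of the steps controls the rank. Once the children of a box are PSD, its negative eigenvalues can come only from the coupling between them.

**Theorem 3.1.** *For every symmetric $A$, the output $B$ of RecClip is PSD and satisfies $\|B-C\|_{\mathrm F}\le\|A-C\|_{\mathrm F}$ for every PSD $C$. Moreover:*

1. *If $\mathcal F\in\{\mathcal W,\mathcal S\}$ and $A\in\mathcal F(k)$, then $B\in\mathcal F(k(L+1))$.*
2. *If $A\in\mathcal H(p)$, and in particular if $A\in\mathcal H(k)$, then $B\in\mathcal H(r)$, with $r\lesssim kL^2$ for $d=1$ and $r\lesssim k\nu^{1-1/d}$ for $d=2,3$.*

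*Proof.* See Appendix A. ∎

The error inequality holds for each realization of a random estimate. Applying RecClip to HCov therefore gives a PSD estimator that inherits every Frobenius error bound for HCov, with the same constants. Part 2 bounds its rank when the polynomial spaces used by HCov have dimension at most $k$.

### 3.3 Trading Accuracy for Rank

Smaller ranks are possible if we skip most levels and use block diagonal corrections on the others. These corrections solve convex programs; we make no claim about their running time.

**Proposition 3.2.** *Given $A\in\mathcal F(k)$, in each case below there is a PSD matrix $B\in\mathcal F(r)$ satisfying (3.1) simultaneously for all PSD $C$.*

1. *In every format, with $r=k$ and $\Gamma=1+\sqrt\nu$.*
2. *For $d=1$ and any integer $q\ge1$, with $\Gamma=3q\,\nu^{1/(2q)}$. Here $r=qk$ if $\mathcal F=\mathcal S$, and $r\lesssim qkL$ if $\mathcal F=\mathcal H$.*
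3. *For $d=2,3$, $\mathcal F=\mathcal H$ and any integer $0\le h\le L$, with $\Gamma=1+2^{dh/2}$ and $r\lesssim k\,(h+2^{(L-h)(d-1)})$.*

*Proof.* See Appendix A. ∎

## 4 Limits on Any Repair

### 4.1 A Separation at Fixed Accuracy

Positivity is already an obstruction at the moderate accuracies relevant to estimation.

**Theorem 4.1.** *Let $\mathcal F\in\{\mathcal H,\mathcal W\}$ and $\delta\in(0,1)$. There is $c=c(\delta,d,\eta)>0$ with the following property. If $\epsilon\in(0,1/2)$ and*

$$
k\le r\le\frac{c\,kL}{\log(1/\epsilon)},
$$

*then there are a PSD matrix $C\ne0$ and a matrix $A\in\mathcal F(k)$ such that $\|A-C\|_{\mathrm F}\le\epsilon\|C\|_{\mathrm F}$, while*

$$
\|B-C\|_{\mathrm F}\ge\delta\|C\|_{\mathrm F}\qquad\text{for every PSD }B\in\mathcal F(r).
$$

*Proof.* See Appendix C. ∎

The matrix $C$ is the covariance of a sum of independent fields with widely separated correlation lengths. With $\delta$ near 1, no PSD estimator of rank $r$ does much better than returning zero, however many samples it uses. For HODLR matrices and fixed $\epsilon<\delta$, Theorem 3.1 shows that the order $kL$ is sharp.

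### 4.2 The Price of Positivity

**Theorem 4.2 (One dimension).** *Let $d=1$ and $\mathcal F\in\{\mathcal H,\mathcal W\}$. There is $c_1=c_1(\eta)$ such that, for all $r\ge k$,*

$$
\Gamma_{\mathcal F}(k,r)\gtrsim\sqrt\nu\,\exp\!\big(-c_1\sqrt{rL/k}\big).
$$

*As $L\to\infty$, the price is $\nu^{1/2-o(1)}$ if $r/(kL)\to0$, and it is $\nu^{o(1)}$ if $r/(kL)\to\infty$.*

**Theorem 4.3 (Two and three dimensions).** *Let $d\in\{2,3\}$ and $r\ge k$. Set $\beta=d/(d-1)$ and $\Phi=\nu\,(k/r)^\beta$. Then*

$$
\Gamma_{\mathcal H}(k,r)^2\gtrsim\frac{\Phi}{\log^\beta(2+\Phi)}.
$$

*There is $c_2=c_2(d,\eta)$ such that $\Gamma_{\mathcal H}(k,r)^2\lesssim1+\Phi$ whenever $r\ge c_2kL$. In particular, the price stays bounded as $L\to\infty$ if and only if $r=\Omega(k\nu^{1-1/d})$.*

**Theorem 4.4 (Nested bases).** *For every integer $q\ge1$,*

$$
\max\big\{q^{-3}\nu^{1/(2q)},\ \nu^{1/(4q)}\big\}\ \lesssim\ \Gamma_{\mathcal S}(k,qk)\ \le\ 3q\,\nu^{1/(2q)}.
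$$

*Proofs.* See Appendices D and E. ∎

Table 1 combines these results with Section 3.

| Format | Price at output rank $r$ | Least rank with bounded price |
|---|---|---|
| HSS | $\Theta(\nu^{1/(2q)})$ for $r=qk$ and fixed $q$ | $\Theta(kL)$ |
| HODLR | $\nu^{1/2-o(1)}$ if $r\ll kL$; equal to $1$ if $r\ge k(L+1)$ | $\Theta(kL)$ |
| $\mathcal H$, $d=1$ | $\nu^{1/2-o(1)}$ if $r\ll kL$; $\nu^{o(1)}$ if $r\gg kL$ | $\Omega(kL)$ and $O(kL^2)$ |
| $\mathcal H$, $d=2,3$ | $1+\sqrt\Phi$, up to powers of $L$ | $\Theta(k\nu^{1-1/d})$ |

*Table 1: Worst-case cost of positivity under Assumption 3.1.*

Three features of these bounds deserve comment.

- **Dependence on dimension.** For $d\ge2$, every off-diagonal block row of a matrix in $\mathcal H(k)$ has rank $O(k\nu^{1-1/d})$ by Lemma A.1. A repair with bounded loss therefore gives up the whole reduction in maximal rank that strong admissibility provides. The hard inputs have at most $2d+2$ nonzeros per row and vanish on all admissible blocks, so the lower bound also covers $\mathcal H^2$-matrices on the same block tree.

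- **Dependence on nesting.** For HSS inputs, each further multiple of $k$ improves the exponent. For HODLR inputs, no fixed multiple of $k$ improves it.

- **Scope.** The examples behind Theorems 4.2–4.4 have variances of very different sizes. We do not claim that any of our examples is asymptotically smooth or is a typical HCov output. The theorems limit guarantees that use only the format and the accuracy of the input. They do not exclude better PSD estimators that exploit smoothness.

## 5 Conclusions

In the worst case, the ranks needed to make a hierarchical covariance approximation PSD at comparable accuracy are larger by a logarithmic factor in the HSS and HODLR formats. For $\mathcal H$-matrices in two and three dimensions, they are larger by a polynomial factor. Recursive clipping attains these orders without increasing the error.

Two gaps remain. For strongly admissible matrices in one dimension, we locate the threshold for the exponent, but place the least rank with bounded price only between $kL$ and $kL^2$. In two and three dimensions, the trade-off at unbounded prices is determined only up to logarithmic factors.

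## Appendix A: Proofs of the Upper Bounds

**Lemma A.1.** *Let $A\in\mathcal H(p)$. Let $I$ be a box at level $L-j$, and let $Q$ be its ancestor $h$ levels higher. Then*

$$
\operatorname{rank}A_{I,Q\setminus I}\lesssim k\Big(h+\sum_{i=0}^j2^{i(d-1)}\Big).
$$

*Proof.* Every leaf of the block tree carries a block of rank at most $p\le32k$. It suffices to count the leaves $(I',J')$ that meet $I\times(Q\setminus I)$.

If $I'\supsetneq I$, then $I'\subsetneq Q$, and there are at most $\kappa h$ such leaves. Otherwise $I'\subseteq I$ lies $i\le j$ levels below $I$, and $J'$ is outside $I$. Then $I'$ is within a bounded number of its own side lengths of the boundary of $I$. There are $O(2^{i(d-1)})$ such boxes, each occurring in at most $\kappa$ leaves. ∎

**Proof of Theorem 3.1.** The map $X\mapsto X_+$ is the Frobenius projection onto the PSD cone, and is therefore nonexpansive. Since $C_{II}\succeq0$, no step increases $\|B-C\|_{\mathrm F}$. The last step makes $B$ PSD.

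The step at $I$ adds the correction $(B_{II})_-$. Corrections on cells do not affect the format. If $I$ is not a cell, then at that moment the diagonal blocks of its children are PSD, and the blocks between its children still equal those of $A$.

In part 1, let $I_1,I_2$ be the children. The quadratic form of $B_{II}$ is nonnegative on $\{z:A_{I_1I_2}z_{I_2}=0\}$, which has codimension at most $k$. The correction thus has rank at most $k$. It affects $B_{J,J^c}$ only if $I$ is a proper ancestor of $J$, and $J$ has at most $L$ proper ancestors. This proves part 1 for both formats.

In part 2, the same argument bounds the rank of the correction by $\sum_{I'}\operatorname{rank}A_{I',I\setminus I'}$, summed over the children of $I$. If $I$ is at level $L-j$, Lemma A.1 bounds this by $O(kj)$ for $d=1$ and by $O(k2^{j(d-1)})$ for $d\ge2$. An admissible block meets at most one correction per level. Summing over $1\le j\le L$ finishes the proof. ∎

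**Lemma A.2.** *Let $X$ be a symmetric $b\times b$ block matrix with PSD diagonal blocks. There is a block diagonal matrix $M\succeq0$ such that*

$$
X+M\succeq0,\qquad\|M\|_{\mathrm F}\le\sqrt b\,\|X_-\|_{\mathrm F},\qquad\operatorname{rank}M_{ii}\le\operatorname{rank}X_{i,i^c}.
$$

*Proof.* Let $M$ have least norm among symmetric block diagonal matrices with $X+M\succeq0$. Put $\rho=\sqrt b\,\|X_-\|_{\mathrm F}$, and suppose that $\|M\|_{\mathrm F}>\rho$.

The matrices $X+M'$, with $M'$ symmetric, block diagonal and of norm at most $\rho$, then form a compact convex set disjoint from the PSD cone. Strict separation gives $Y\succeq0$ with $\langle Y,X+M'\rangle<0$ for all such $M'$. Writing $Y^{\mathrm{bd}}$ for the block diagonal part of $Y$, we obtain

$$
\rho\,\|Y^{\mathrm{bd}}\|_{\mathrm F}<-\langle Y,X\rangle\le\|Y\|_{\mathrm F}\|X_-\|_{\mathrm F}.
$$

Write $Y=GG^{\mathsf T}$, where $G$ has block rows $G_i$. Then

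$$
\|Y\|_{\mathrm F}=\Big\|\sum_iG_i^{\mathsf T}G_i\Big\|_{\mathrm F}\le\sum_i\|Y_{ii}\|_{\mathrm F}\le\sqrt b\,\|Y^{\mathrm{bd}}\|_{\mathrm F},
$$

a contradiction.

Now fix all blocks of $M$ except the $i$th. By the generalized Schur complement criterion, the constraint becomes $X_{ii}+M_{ii}\succeq Z$, where

$$
Z=X_{i,i^c}\big((X+M)_{i^c,i^c}\big)^\dagger X_{i^c,i}.
$$

Minimality forces $M_{ii}=(X_{ii}-Z)_-$. This matrix is PSD, and its rank is at most $\operatorname{rank}Z$ because $X_{ii}\succeq0$. ∎

**Proof of Proposition 3.2.** Choose levels $0=\ell_0\le\dots\le\ell_q\le L$. Run RecClip from level $L$ through level $\ell_q$. Then, for $t=q,\dots,1$, apply Lemma A.2 to each current block $B_{QQ}$ at level $\ell_{t-1}$, partitioned into boxes at level $\ell_t$. After stage $t$, all diagonal blocks at level $\ell_{t-1}$ are PSD. The final matrix is therefore PSD.

All corrections are PSD, so $B\succeq A$ throughout. By monotonicity of eigenvalues,

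$$
\|(B_{QQ})_-\|_{\mathrm F}\le\|(A_{QQ})_-\|_{\mathrm F}\le\|A_{QQ}-C_{QQ}\|_{\mathrm F}.
$$

The clipping phase does not increase the error. Hence (3.1) holds with

$$
\Gamma=1+\sum_{t=1}^q2^{d(\ell_t-\ell_{t-1})/2}.
$$

At stage $t$, the blocks between distinct boxes at level $\ell_t$ still equal those of $A$. The correction on $I\subseteq Q$ therefore has rank at most $\operatorname{rank}A_{I,Q\setminus I}$.

For part 1, take $q=1$ and $\ell_1=L$. Only the diagonal blocks of cells change.

For part 2, take $\ell_t=\lceil tL/q\rceil$, which gives $\Gamma\le1+\sqrt2\,q\nu^{1/(2q)}$. Stage $q$ changes only cells. Each of the other $q-1$ stages adds at most $k$ to the HSS rank if $A\in\mathcal S(k)$. By Lemma A.1, each adds $O(kL)$ to the $\mathcal H$-rank if $A\in\mathcal H(k)$.

For part 3, take $q=1$ and $\ell_1=h$. Clipping adds rank $O(k2^{(L-h)(d-1)})$, as in the proof of Theorem 3.1. Lemma A.1 bounds the rank added by the remaining stage. ∎

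## Appendix B: Two Tools for Lower Bounds

The first tool prevents a repair from changing chosen rows and columns. Split the indices arbitrarily into *frozen* and *free* ones, and display the frozen ones first.

**Lemma B.1.** *Suppose that*

$$
A=\begin{bmatrix}K&T\\T^{\mathsf T}&R\end{bmatrix}\in\mathcal F(k),\qquad K\succ0,\qquad S=R-T^{\mathsf T}K^{-1}T.
$$

*For each $r\ge k$ there is a symmetric matrix $M$ on the free indices such that*

$$
S+M\succeq0,\qquad A+(0\oplus M)\in\mathcal F(r),\qquad\|M\|_{\mathrm F}\le2\,\Gamma_{\mathcal F}(k,r)\,\|S_-\|_{\mathrm F}.
$$

*Proof.* Write $\Gamma=\Gamma_{\mathcal F}(k,r)$. Let $D_\theta=\theta\,\mathrm{Id}\oplus\mathrm{Id}$ and $A_\theta=D_\theta AD_\theta\in\mathcal F(k)$. The Schur complement of $A_\theta$ is still $S$, so $A_\theta+(0\oplus S_-)$ is PSD. Definition 3.1 and the triangle inequality give a PSD matrix $B_\theta\in\mathcal F(r)$ with

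$$
\|B_\theta-A_\theta\|_{\mathrm F}\le(\Gamma+1)\|S_-\|_{\mathrm F}.
$$

The matrices

$$
D_\theta^{-1}B_\theta D_\theta^{-1}=A+D_\theta^{-1}(B_\theta-A_\theta)D_\theta^{-1}
$$

are PSD and lie in $\mathcal F(r)$. Along a subsequence with $\theta\to\infty$, they converge to a matrix $A+(0\oplus M)$ with the stated norm bound. The limit is PSD and lies in $\mathcal F(r)$, and its Schur complement is $S+M$. ∎

If $R=0$, then $0\oplus M$ is itself a PSD member of $\mathcal F(r)$, since zeroing rows and columns does not increase ranks.

The second tool shows that each level of a positive definite hierarchical matrix can change a certain log-determinant by only $O(r)$. Its proof uses the block scaling of [12] and a diagonal compensation similar to that of [4].

Fix a box $Q$, and call its $\mu=2^{dh}$ descendants $h$ levels lower the *sites*. For a matrix $V$ with rows indexed by $Q$, let $V_I$ be its restriction to the rows in $I$. Put $\kappa_1=\kappa\log(1+\kappa)$.

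**Lemma B.2.** *Let $\mathcal F\in\{\mathcal H,\mathcal W\}$, and let $M\in\mathcal F(r)$ be positive definite. For every $V\in\mathbb R^{Q\times N}$,*

$$
\frac1\mu\sum_{\text{sites }x}\log\det\big(\mathrm{Id}+\kappa^{-1}V_x^{\mathsf T}M_{xx}^{-1}V_x\big)\le\log\det\big(\mathrm{Id}+\mu^{-1}V^{\mathsf T}M_{QQ}^{-1}V\big)+\kappa_1rh.
$$

*Proof.* For an admissible leaf $(I,J)$, the matrix $M_{II}^{-1/2}M_{IJ}M_{JJ}^{-1/2}$ has spectral norm at most 1 and rank at most $r$. Let $\Pi_{IJ}$ be the orthogonal projector onto its range, and set $F_{IJ}=M_{II}^{1/2}\Pi_{IJ}M_{II}^{1/2}$. For every vector $z$,

$$
2z_I^{\mathsf T}M_{IJ}z_J\le z_I^{\mathsf T}F_{IJ}z_I+z_J^{\mathsf T}F_{JI}z_J. \tag{B.1}
$$

The sum $F_I=\sum_JF_{IJ}$ has rank at most $\kappa r$ and satisfies $0\preceq F_I\preceq\kappa M_{II}$. For any two sites $x,y$ we also have

$$
2z_x^{\mathsf T}M_{xy}z_y\le z_x^{\mathsf T}M_{xx}z_x+z_y^{\mathsf T}M_{yy}z_y. \tag{B.2}
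$$

Define matrices from the sites up to $Q$ by

$$
G_x=\kappa M_{xx},\qquad G_I=\bigoplus_{I'\text{ child of }I}(G_{I'}+F_{I'}).
$$

The block tree, truncated at the level of the sites, partitions $I\times I$ into admissible leaves and inadmissible pairs of sites. Summing (B.1) and (B.2) over this partition gives $M_{II}\preceq G_I$. In particular, $F_I\preceq\kappa G_I$.

Let $\mu_I$ be the number of sites in $I$, and set

$$
H_I=\mathrm{Id}+\mu_I^{-1}V_I^{\mathsf T}G_I^{-1}V_I,\qquad H_I'=\mathrm{Id}+\mu_I^{-1}V_I^{\mathsf T}(G_I+F_I)^{-1}V_I.
$$

Then $H_I'\succeq(1+\kappa)^{-1}H_I$ and $\operatorname{rank}(H_I-H_I')\le\kappa r$. Thus at most $\kappa r$ eigenvalues of $H_I^{-1/2}H_I'H_I^{-1/2}$ differ from 1, and all are at least $(1+\kappa)^{-1}$. It follows that

$$
\log\det H_I'\ge\log\det H_I-\kappa_1r.
$$

If $I$ is not a site, $H_I$ is the average of $H_{I'}'$ over its children. Concavity of $\log\det$ gives

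$$
\log\det H_I\ge2^{-d}\sum_{I'}\log\det H_{I'}-\kappa_1r.
$$

Apply this inequality on all $h$ levels, and use $G_Q^{-1}\preceq M_{QQ}^{-1}$. ∎

**Corollary B.3.** *Let $\mathcal F\in\{\mathcal H,\mathcal W\}$, and let $M\in\mathcal F(r)$ be PSD. Suppose that each $V_x$ has $N$ orthonormal columns and that $M_{QQ}\succeq\mu^{-1}VV^{\mathsf T}$. Then*

$$
\|M\|_{\mathrm F}^2\ge(2\kappa)^{-2}\mu N\exp(-2\kappa_1rh/N).
$$

*Proof.* By adding a multiple of $\mathrm{Id}$ and letting it tend to zero, we may assume $M\succ0$. The hypothesis gives $\mu^{-1}V^{\mathsf T}M_{QQ}^{-1}V\preceq\mathrm{Id}$. The right side of Lemma B.2 is therefore at most $N\log2+\kappa_1rh$.

Since $V_x^{\mathsf T}M_{xx}^{-1}V_x\succeq(V_x^{\mathsf T}M_{xx}V_x)^{-1}$, the term for $x$ on the left is at least

$$
-N\log\kappa-\log\det(V_x^{\mathsf T}M_{xx}V_x)\ge-N\log\kappa-\frac N2\log\frac{\|M_{xx}\|_{\mathrm F}^2}{N}.
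$$

By Jensen's inequality, the average over $x$ is at least $-N\log\kappa-\frac N2\log\big(\|M\|_{\mathrm F}^2/(\mu N)\big)$. Rearranging proves the claim. ∎

## Appendix C: Proof of Theorem 4.1

**Construction.** Set

$$
s=\lceil\log_2(\kappa/\epsilon^2)\rceil,\qquad h_0=\lfloor L/2\rfloor,\qquad m=\lfloor h_0/(4s)\rfloor,\qquad N=mk,\qquad\mu_0=2^{dh_0}.
$$

The hypothesis implies $L\ge c^{-1}\log(1/\epsilon)$. By taking $c$ small, we may assume that $L$ is large in terms of $\delta,d,\eta$, and that $m\ge1$. Then $m\gtrsim L/\log(1/\epsilon)$.

Take the $\mu_0$ boxes at level $h_0$ as sites. Each contains at least $N$ points. In each site, label $N$ points by the pairs $(j,a)$ with $1\le j\le m$ and $1\le a\le k$. For a box $I$ at level $js$, let $\psi_{I,a}$ be the normalized indicator of the points in $I$ labelled $(j,a)$. These vectors are orthonormal. Define

$$
C=\sum_{j=1}^m2^{-djs/2}\sum_{I\text{ at level }js}\ \sum_{a=1}^k\psi_{I,a}\psi_{I,a}^{\mathsf T}.
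$$

Then $\|C\|_{\mathrm F}^2=N$, and every nonzero entry of $C\psi_{I,a}$ equals $\mu_0^{-1/2}$.

**The approximation of rank $k$.** Form $A$ by keeping the entries of the $j$th term only on admissible leaves at levels $js+1,\dots,js+s$. Each leaf receives at most one term, of rank at most $k$, so $A\in\mathcal F(k)$.

The discarded entries of $\psi_{I,a}\psi_{I,a}^{\mathsf T}$ lie in inadmissible pairs at level $js+s\le h_0$. These make up at most a fraction $\kappa2^{-ds}\le\epsilon^2$ of the pairs in $I\times I$, and all pairs carry the same squared norm. Hence $\|A-C\|_{\mathrm F}\le\epsilon\|C\|_{\mathrm F}$.

**The lower bound.** Suppose that a PSD matrix $B\in\mathcal F(r)$ satisfies $\|B-C\|_{\mathrm F}<\delta\sqrt N$. After a small diagonal shift we may assume $B\succ0$. Note that $\|B\|_{\mathrm F}\le2\sqrt N$.

For a box $Q$ at level $ms$, let $\Psi_Q$ have the $N$ columns $\psi_{I,a}$ with $I\supseteq Q$. For each site $x\subseteq Q$, put

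$$
W_x=\sqrt{\mu_0}\,(B\Psi_Q)_x,\qquad U_x=\sqrt{\mu_0}\,(C\Psi_Q)_x.
$$

The columns of $U_x$ are orthonormal. Bessel's inequality gives

$$
\frac1{\mu_0}\sum_x\|W_x-U_x\|_{\mathrm F}^2\le\sum_{I,a}\|(B-C)\psi_{I,a}\|_2^2\le\delta^2N.
$$

Set $\tau=(1-\delta)/2$, define $\rho>0$ by $1-2\rho=\delta^2/(1-\tau)^2$, and put $t=2(\rho\mu_0)^{-1/2}$. Let $e_x$ count the singular values of $W_x$ below $\tau$, and let $f_x$ count the eigenvalues of $B_{xx}$ above $t$.

Testing on the corresponding right singular vectors gives $e_x(1-\tau)^2\le\|W_x-U_x\|_{\mathrm F}^2$. So $e_x$ has average at most $(1-2\rho)N$. The average of $f_x$ is at most $4N/(\mu_0t^2)=\rho N$. By the min-max principle, $W_x^{\mathsf T}B_{xx}^{-1}W_x$ has at least $N-e_x-f_x$ eigenvalues of size at least $\tau^2/t$. The average of this count is at least $\rho N$.

Apply Lemma B.2 to $B$ in each $Q$, with $\mu=\mu_02^{-dms}$ and $V=\sqrt\mu\,(B\Psi_Q)_Q$. Then $V_x=2^{-dms/2}W_x$, and $2^{-dms}\ge\mu_0^{-1/4}$. Positivity of the Schur complement of $B_{QQ}$ gives

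$$
\mu^{-1}V^{\mathsf T}B_{QQ}^{-1}V\preceq\Psi_Q^{\mathsf T}B\Psi_Q.
$$

The matrix on the right has trace at most $\sqrt N\|B\|_{\mathrm F}\le2N$. The log-determinant on the right of Lemma B.2 is therefore at most $N\log3$. Averaging over $Q$ yields

$$
\rho N\log\Big(1+\frac{\tau^2\sqrt\rho}{2\kappa}\,\mu_0^{1/4}\Big)\le N\log3+\kappa_1rL.
$$

Since $\log\mu_0\asymp L$ and $L$ is large, $r\ge c'mk$ for some $c'=c'(\delta,d,\eta)>0$. This contradicts the hypothesis when $c$ is small enough. ∎

## Appendix D: Proofs of Theorems 4.2 and 4.3

In the constructions below, points that are given no role are free, and their rows and columns are zero.

**Proof of Theorem 4.2.** Number the boxes on each level from the left, starting at 0. Two boxes are admissible exactly when their numbers differ by at least $a$, where $a=1+\lceil1/\eta\rceil$ for $\mathcal H$ and $a=1$ for $\mathcal W$. Put $\ell_0=\lceil\log_2a\rceil$. On each level $\ell>\ell_0$, boxes $0$ and $a$ form an admissible leaf, because $\lfloor a/2\rfloor<a$.

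Let $m=\lceil\sqrt{rL/k}\,\rceil$, $N=mk$ and $h=L-2m-\ell_0$. We claim that

$$
\Gamma_{\mathcal F}(k,r)^2\ge(4\kappa)^{-2}\,2^h\exp\big(-2\kappa_1rL/(mk)\big). \tag{D.1}
$$

This is trivial if $h<0$, so assume $h\ge0$.

Let $Q$ be box 0 at level $\ell_0+m$. Take its $\mu=2^h$ descendants at level $L-m$ as sites. Each has $2^mp\ge N$ points. Choose $V$ so that each $V_x$ consists of $N$ distinct coordinate vectors.

On each level $\ell_0+1,\dots,\ell_0+m$, freeze $k$ points in box $a$. These $m$ boxes are disjoint from one another and from $Q$. In Lemma B.1, take $K=\mathrm{Id}_N$, $R=0$ and $T=\mu^{-1/2}V^{\mathsf T}$, extended by zero outside $Q$. The nonzero off-diagonal entries of $A$ lie in the $m$ leaves described above and their transposes. Each such block has only $k$ nonzero rows or only $k$ nonzero columns, so $A\in\mathcal F(k)$.

Here $-S=\mu^{-1}VV^{\mathsf T}$ is a projector of rank $N$. Lemma B.1 gives a PSD member of $\mathcal F(r)$ that dominates this projector and has squared norm at most $4\Gamma_{\mathcal F}(k,r)^2N$. Corollary B.3 now gives (D.1). Since $\sqrt{rL/k}\le m\le2\sqrt{rL/k}$, the stated lower bound follows.

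The asymptotic upper bounds follow from Proposition 3.2(1), from Theorem 3.1 for $\mathcal W$, and from Proposition 3.2(2) with arbitrarily large fixed $q$ for $\mathcal H$. ∎

**Proof of Theorem 4.3.** Fix $1\le h\le L$ and let $s=2^{L-h}$. Let $Q$ be the root, and take the $\mu=2^{dh}$ boxes at level $h$ as sites. We construct many connected graphs that each visit every site. They are periodic versions of the crosses used to show that grids have large tree-width (cf. [10]).

Index the cells by $\{0,\dots,2^L-1\}^d$. For each $a\in(\mathbb Z/s\mathbb Z)^d$ whose coordinates sum to zero, let $\Lambda_a$ consist of the cells congruent to $a$ modulo $s$ in at least $d-1$ coordinates. Join two cells of $\Lambda_a$ if they share a face. This graph is the union of the axis-parallel lines through the cells congruent to $a$, so it is connected. Each cell belongs to at most $d$ of the graphs, because $d-1$ coordinates of $a$ determine the last one.

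Take $k$ copies of each $\Lambda_a$, giving $N=ks^{d-1}$ graphs. Assign their vertices to distinct frozen points in the corresponding cells. A vertex of a copy of $\Lambda_a$ is a *terminal* if its cell is congruent to $a$ in all coordinates. Each graph has exactly one terminal in each site, and each cell holds at most $k$ terminals. Pair every terminal with its own free point in the same cell. This uses at most $(d+1)k\le p$ points per cell.

Let $T$ be the zero-one matrix of this pairing, and let $\Delta$ be the Laplacian of the disjoint union of the graphs. For $t>0$, take

$$
K=t\Delta+TT^{\mathsf T},\qquad R=0.
$$

Every component has a terminal, so $K\succ0$. The resulting matrix $A$ couples only points in the same cell or in touching cells. It therefore vanishes on all admissible blocks.

Let the columns of $U$ be the indicators of the $N$ graphs, and put $V=T^{\mathsf T}U$, extended by zero to the frozen points. Each $V_x$ has orthonormal columns, and $U^{\mathsf T}KU=\mu\,\mathrm{Id}$. We have

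$$
K^{-1}\succeq U(U^{\mathsf T}KU)^{-1}U^{\mathsf T}=\mu^{-1}UU^{\mathsf T}.
$$

The columns of $U$ span $\ker\Delta$. Block inversion along $\ker\Delta$ and its orthogonal complement shows that $K^{-1}\to\mu^{-1}UU^{\mathsf T}$ as $t\to\infty$. For large $t$, therefore,

$$
-S\succeq\mu^{-1}VV^{\mathsf T},\qquad\|S_-\|_{\mathrm F}^2\le2N.
$$

Lemma B.1 and Corollary B.3 give

$$
\Gamma_{\mathcal H}(k,r)^2\gtrsim2^{dh}\exp(-2\kappa_1rh/N).
$$

The condition $rh\le N$ is equivalent to $2^{dh}h^\beta\le\Phi$. If $\Phi<2^d$, the lower bound in the theorem is trivial. Otherwise, take the largest integer $h\ge1$ satisfying this condition. Then $h\le L$ because $\Phi\le\nu$, and maximality gives $2^{dh}\gtrsim\Phi/\log^\beta(2+\Phi)$. This proves the lower bound.

For the upper bound, let $c_0$ be the constant in the rank bound of Proposition 3.2(3), and suppose that $r\ge2c_0kL$. Take the least $h\in\{0,\dots,L\}$ with $c_0k2^{(L-h)(d-1)}\le r/2$. The proposition then applies with output rank $r$, and minimality gives $2^{dh}\lesssim1+\Phi$.

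Finally, the lower bound shows that a bounded price forces $\Phi$ to be bounded. Conversely, bounded $\Phi$ implies $r\ge2c_0kL$ for large $L$, so the upper bound applies. ∎

## Appendix E: Proof of Theorem 4.4

The upper bound is Proposition 3.2(2). For the lower bound, let $m\ge q$ be an integer, and put $\rho=1-(q-1)/m$ and $\Gamma=\Gamma_{\mathcal S}(k,qk)$. We prove that

$$
\Gamma\gtrsim\rho^3\nu^{1/(2m)}. \tag{E.1}
$$

The choices $m=q$ and $m=2q$ then give the theorem. The example has negative eigenvalues at $m$ scales, while a repair has only $(q-1)k$ basis vectors per site with which to correct them.

Set

$$
\omega=20/\rho,\qquad s=\lfloor(L-\log_2m)/m\rfloor,\qquad b=2^s.
$$

Since $b\ge\nu^{1/m}/4$, it suffices to show that $\Gamma\ge\rho\sqrt b/(14\omega^2)$. This is trivial if $b<4\omega^2$, so assume $b\ge4\omega^2$.

**Construction.** Take the $\mu=b^m$ boxes at level $ms$ as sites. Each has at least $4mk$ points. In each site, choose $k$ frozen points lying in a single cell, and $mk$ free points labelled $(j,a)$ with $1\le j\le m$ and $1\le a\le k$. The remaining points are free and have zero rows and columns.

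For $1\le j\le m+1$, let $E_j\in\mathbb R^{\mu\times\mu}$ be the orthogonal projector onto vectors that are constant on each box at level $(j-1)s$. Put $E_0=0$. The matrix $E_j$ has rank $b^{j-1}$, nonnegative entries, and diagonal entries $b^{j-1}/\mu$. Define

$$
\lambda_j=b^{-(j-1)/2},\qquad v_j=(\lambda_j\omega^j)^{1/2},\qquad g_j=\tfrac14\omega^{1-j}.
$$

Let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $v=(v_1,\dots,v_m)^{\mathsf T}$. Note that $v_{j+1}^2\le v_j^2/2$. Finally, set

$$
K_0=\sum_{j=1}^{m+1}g_j^{-1}(E_j-E_{j-1}),\qquad A=\begin{bmatrix}K_0&\mathrm{Id}_\mu\otimes v^{\mathsf T}\\\mathrm{Id}_\mu\otimes v&\mathrm{Id}_\mu\otimes D\end{bmatrix}\otimes\mathrm{Id}_k.
$$

The matrix $K_0$ is a shifted hierarchical Laplacian of Dyson type [5]. It is positive definite, all its off-diagonal entries are negative, and $K_0^{-1}\succeq g_jE_j$ for each $j$.

We check that $A\in\mathcal S(k)$. If a box $I$ is a union of sites, all rows of $(K_0)_{I,I^c}$ are equal, so $\operatorname{rank}A_{I,I^c}\le k$. If $I$ lies strictly inside a site, it contains all or none of that site's frozen points. In the first case $A_{I,I^c}$ has at most $k$ nonzero rows, and in the second it has at most $k$ nonzero columns.

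**The negative part.** The Schur complement is

$$
S=(\mathrm{Id}_\mu\otimes D-K_0^{-1}\otimes vv^{\mathsf T})\otimes\mathrm{Id}_k.
$$

It is orthogonally similar to a direct sum of the matrices $D-g_jvv^{\mathsf T}$, the $j$th occurring at most $kb^{j-1}$ times. Split $v=v_{<j}+v_{\ge j}$ by coordinates. By Cauchy–Schwarz,

$$
2g_j\,v_{<j}v_{<j}^{\mathsf T}\preceq2g_j\Big(\sum_{1\le i<j}\omega^i\Big)D\preceq D.
$$

Hence $D-g_jvv^{\mathsf T}\succeq-2g_jv_{\ge j}v_{\ge j}^{\mathsf T}$. For $j\le m$, this matrix has at most one negative eigenvalue, of size at most $4g_jv_j^2=\omega\lambda_j$. For $j=m+1$ it has none. Thus $\|S_-\|_{\mathrm F}^2\le mk\omega^2$.

Apply Lemma B.1, and restrict $M$ to the labelled points. Then

$$
S+M\succeq0,\qquad\|M\|_{\mathrm F}\le2\Gamma\omega\sqrt{mk}. \tag{E.2}
$$

The off-diagonal block row of $A+(0\oplus M)$ at a site $x$ is the direct sum of $(K_0)_{x,x^c}\otimes\mathrm{Id}_k$ and $M_{x,x^c}$. The first summand has rank $k$, so the second has rank at most $(q-1)k$. Consequently, the space

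$$
Z_x=\{z\in(\mathbb R^k)^m:z^{\mathsf T}M_{x,x^c}=0\}
$$

has dimension at least $\rho mk$. Let $P_x$ be the orthogonal projector onto $Z_x^\perp$. Then $M_{xx'}=P_xM_{xx'}P_{x'}$ whenever $x\ne x'$.

**Test vectors.** Define a linear bijection $\sigma$ of $(\mathbb R^k)^m$ by $\sigma(z)_j=\sum_{i\ge j}v_iz_i$. Taking consecutive differences gives

$$
\sum_iv_i^2\|z_i\|_2^2\le4\|\sigma(z)\|_2^2. \tag{E.3}
$$

Let $\Pi_x$ be the orthogonal projector onto $\sigma(Z_x)$, with diagonal entries $\pi_x^{ja}=\|\Pi_xe_{ja}\|_2^2$. Let $\bar\pi^{ja}$ be their average over $x$, and let $\pi_*$ be their average over $x,j,a$. Taking traces shows that $\pi_*\ge\rho$.

Put $z_x^{ja}=\sigma^{-1}(\Pi_xe_{ja})\in Z_x$. Obtain $y_x^{ja}$ from $z_x^{ja}$ by setting the components with $i<j$ to zero. Let $Y_x^j$ be the matrix with columns $y_x^{j1},\dots,y_x^{jk}$. The definition of $\sigma$ and (E.3) give

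$$
(v\otimes e_a)^{\mathsf T}y_x^{ja}=\pi_x^{ja},\qquad(y_x^{ja})^{\mathsf T}(D\otimes\mathrm{Id}_k)\,y_x^{ja}\le4\omega^{-j}\pi_x^{ja}. \tag{E.4}
$$

We can also apply (E.3) to linear combinations of $z_x^{j1},\dots,z_x^{jk}$. Using $\|\Pi_x\|_2\le1$, the monotonicity of $v_i$, and $P_xz_x^{ja}=0$, we obtain

$$
\|Y_x^j\|_2^2\le\frac4{v_m^2},\qquad P_xY_x^1=0,\qquad\|P_xY_x^j\|_2^2\le\frac4{v_{j-1}^2}\quad(j\ge2). \tag{E.5}
$$

For the last bound, $P_xy_x^{ja}=-P_x(z_x^{ja}-y_x^{ja})$, and this difference has only components with $i<j$.

**A positive semidefinite certificate.** Define block matrices $W^{ja}$ and $W$ by

$$
W^{ja}_{xx'}=E_j(x,x')\,y_x^{ja}(y_{x'}^{ja})^{\mathsf T},\qquad W=\sum_{j=1}^m\sum_{a=1}^k\frac{\omega^j}{b^{j-1}}\,W^{ja}.
$$

They are PSD because each $E_j$ is PSD. By (E.4),

$$
\langle W^{ja},\mathrm{Id}_\mu\otimes D\otimes\mathrm{Id}_k\rangle\le4b^{j-1}\omega^{-j}\bar\pi^{ja}.
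$$

Since $K_0^{-1}\succeq g_jE_j$ and $\mathrm{Id}_k\succeq e_ae_a^{\mathsf T}$, we also have

$$
\langle W^{ja},K_0^{-1}\otimes vv^{\mathsf T}\otimes\mathrm{Id}_k\rangle\ge g_j\sum_{x,x'}E_j(x,x')^2\,\pi_x^{ja}\pi_{x'}^{ja}\ge g_jb^{j-1}(\bar\pi^{ja})^2.
$$

For the last step, the double sum equals the sum of the squared averages of $\pi_x^{ja}$ over the $b^{j-1}$ boxes at level $(j-1)s$. Combining these bounds with $S+M\succeq0$ and Jensen's inequality gives

$$
\langle W,M\rangle\ge-\langle W,S\rangle\ge mk\Big(\frac\omega4\pi_*^2-4\pi_*\Big)\ge\rho mk. \tag{E.6}
$$

Let $\widetilde W$ have diagonal blocks $W_{xx}$ and off-diagonal blocks $P_xW_{xx'}P_{x'}$. Then $\langle W,M\rangle=\langle\widetilde W,M\rangle$. Each product $Y_x^j(Y_{x'}^j)^{\mathsf T}$ has rank at most $k$, so (E.5) gives

$$
\|\widetilde W_{xx}\|_{\mathrm F}\le\frac{8\sqrt k}{\mu\lambda_m},\qquad\|\widetilde W_{xx'}\|_{\mathrm F}\le4\omega\sqrt{k/b}\,\sum_{j=1}^m\lambda_jE_j(x,x')\quad(x\ne x').
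$$

We have $\mu\lambda_m^2=b$ and

$$
\Big\|\sum_{j=1}^m\lambda_jE_j\Big\|_{\mathrm F}^2=\sum_{i,j=1}^mb^{-|i-j|/2}\le3m.
$$

Therefore $\|\widetilde W\|_{\mathrm F}^2\le(64+48\omega^2m)k/b\le49\omega^2mk/b$. By (E.2), (E.6) and Cauchy–Schwarz,

$$
\rho mk\le\|\widetilde W\|_{\mathrm F}\|M\|_{\mathrm F}\le\frac{14\,\Gamma\omega^2mk}{\sqrt b}.
$$

This proves $\Gamma\ge\rho\sqrt b/(14\omega^2)$, and hence (E.1). ∎
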